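# THE COMPETITIVE RATIO OF ONLINE SUBSPACE SELECTION FROM COMPRESSED OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Follow-The-Leader (FTL) is known to be $K$-competitive for choosing $s$ out of $K$ experts. Under assumptions on the data, it is also $O(d)$-competitive for choosing an $m$-dimensional subspace of $\mathbb R^d$. Both results use full information. We ask how far they extend when a deterministic learner sees only the compressed vector and its own loss.

For *subset selection*, the optimal ratio becomes exactly $\binom Ks$. For *subspace selection*, we prove a lower bound of $1+m(d-m)/2$. For each fixed $m$ this has the right order in $d$: we construct a learner, not computationally efficient, with ratio $C_md$ on every sequence in the unit ball. If the learner may keep $m'$ dimensions, where $6m\le m'<d$, the optimal ratio is $\Theta(d/m')$ with absolute constants. Finally, suppose the learner sees the discarded part of each vector instead. Subset selection then retains the ratio $K$, while subspace selection with $m>d/2$ has no finite deterministic ratio.

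## 1 INTRODUCTION

Competitive analysis bounds the loss of an online algorithm by a multiple of an offline optimum, plus a constant. Anonymous (n.d.) applies it to online subset selection and to its matrix version, online subspace selection (online PCA). That paper shows that FTL has ratio $K$ in the first problem. In the second, it obtains ratio $O(d)$ under two assumptions on the data.

The subspace guarantee drives `BARON`, that paper's algorithm for sequential multi-task linear bandits. `BARON` updates its subspace only on costly meta-exploration tasks, where it estimates all $d$ coordinates of the task parameter. On the other tasks it estimates the projection of the parameter onto the current subspace, and does not use this estimate to update the subspace. For a parameter of known length, the projection also determines the compression loss. This leads to our question:

*How much of these competitive guarantees survives if the learner sees only the projected vector and the loss?*

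Table 1 summarizes our results. In subspace selection, the ratio cannot be $o(d)$ at any rank, and it is at least $d^2/8$ at $m=d/2$. For fixed $m$, ratio $O(d)$ is attainable with no assumption beyond bounded data. The corresponding subset problem has ratio $\binom dm$, so the matrix problem is much easier than its diagonal version. When the discarded part is observed and $m>d/2$, the comparison is reversed.

| Problem | Full information (Anonymous, n.d.) | Compressed feedback | Residual feedback |
|---|---|---|---|
| Subset selection | $\le K$ | exactly $\binom Ks$ | $\le K$ |
| Subspace selection | $O(d)$, with assumptions | between $1+\frac{m(d-m)}2$ and $C_md$ | $\infty$ if $m>d/2$ |
| Subspace selection, learner's dimension $6m\le m'<d$ | – | $\Theta(d/m')$ | – |

Table 1: Competitive ratios of deterministic learners. The constant $C_m$ depends only on $m$.

### 1.1 Related work

#### 1.1.1 Online PCA and partial feedback

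Warmuth & Kuzmin (2008) and Nie et al. (2016) give randomized algorithms with low regret under full information. The former also give a lower bound for deterministic learners in that setting. Krishnamurthy et al. (2014) and Gonen et al. (2016) estimate a principal subspace from a few measurements of each sample.

The closest adversarial model is bandit PCA (Kotłowski & Neu, 2019; Blanchard et al., 2026). There a randomized learner picks one direction, observes a scalar, and attains sublinear regret. We know of no earlier bounds on the deterministic competitive ratio under compressed feedback.

#### 1.1.2 Sequential representation learning

Duong et al. (2024) reduce sequential multi-task linear bandits to a subspace selection problem. Duong et al. (2026) show that any competitive online PCA algorithm can be used in such a reduction. They too learn the subspace only from meta-exploration. Yang et al. (2022) assume unit-length parameters and use the length of the projection to decide when to explore. Our model is a noiseless idealization of that signal. We make no claim about meta-regret.

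## 2 PROBLEM SETUP

### 2.1 Competitive analysis

Learners are deterministic and may know the horizon $N$. Let $L_{N,Alg}$ be the learner's total loss and $L_N^*$ that of the best fixed decision. A learner has *ratio $a$* if
$$L_{N,Alg}\le aL_N^*+b$$
on all sequences, for some $b$ independent of $N$ and of the sequence.

**Online subset selection.** In round $n$ the learner picks $A_n\subset[K]$ of size $s$, where $1\le s<K$. Each expert has a loss in $[0,1]$, and the learner pays the sum over $A_n$.

**Online subspace selection.** We identify a subspace $P$ with its orthogonal projection and write $P^\perp=I-P$. Let $1\le m\le m'<d$ and $k=d-m$. In round $n$ the learner picks an $m'$-dimensional subspace $P_n$ to keep. It pays $\|P_n^\perp x_n\|^2$, where $\|x_n\|\le1$. The benchmark is
$$L_N^*=\min_{U\in\mathcal G}\sum_{n=1}^N\|U^\perp x_n\|^2,$$
where $\mathcal G$ is the set of $m$-dimensional subspaces. We equip $\mathcal G$ with its uniform (rotation-invariant) measure. Unless stated otherwise, $m'=m$.

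### 2.2 Feedback models

Under *compressed feedback*, the learner observes $P_nx_n$ and its loss. Under *residual feedback*, it observes $P_n^\perp x_n$ and $\|x_n\|$.

In subset selection, the chosen experts correspond to the discarded coordinates. Compressed feedback therefore reveals the losses of the unchosen experts and the learner's total loss. Residual feedback reveals the losses of the chosen experts, which is the usual semi-bandit feedback.

## 3 LOWER BOUNDS ON THE COMPETITIVE RATIO

All lower bounds in this section use only unit vectors, and they remain valid if $b$ is replaced by any $o(N)$ term.

### 3.1 ONLINE SUBSET SELECTION

**Theorem 1.** *Under compressed feedback, the optimal ratio for online subset selection is exactly $\binom Ks$.*

The proof is in Appendix A. Residual feedback, in contrast, preserves the ratio $K$. Run FTL with all unseen losses replaced by zero. This replacement leaves the learner's loss unchanged and cannot increase the benchmark, so Theorem 3 of Anonymous (n.d.) applies.

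### 3.2 ONLINE SUBSPACE SELECTION

**Theorem 2.** *Under compressed feedback, every learner with $m'=m$ has ratio at least*
$$1+\frac{m(d-m)}2.$$
*For any $m\le m'<d$, every learner has ratio at least $d/m'$.*

Thus ratio $O(d)$ is impossible at $m'=m$ whenever $\min(m,d-m)\to\infty$. The adversary always reports the projection $0$ and the loss $1$. This is nearly consistent with most benchmarks, because a random $U\in\mathcal G$ contains a direction almost orthogonal to $P_n$.

**Theorem 3.** *Under residual feedback, if $m>d/2$, no learner with $m'=m$ has a finite ratio.*

This includes the dyad selection problem ($k=1$) of Anonymous (n.d.) for every $d\ge3$. Both theorems are proved in Appendix B.

**Remark.** In each construction the feedback does not depend on the hidden benchmark. The bounds therefore also hold, in expectation, for randomized learners against an adversary who sees the current decision before choosing the input.

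## 4 A LEARNER FOR COMPRESSED FEEDBACK

### 4.1 Algorithm

Suppose the learner plays $P$ and observes the projection $p$ and the loss $\rho^2$. The smallest loss of $U\in\mathcal G$ compatible with this observation is its *optimistic loss*,
$$\ell_{P,p,\rho}(U)=\min\{\|U^\perp(p+q)\|^2:\ q\in P^\perp,\ \|q\|=\rho\}.$$

Running FTL on these losses can fail badly. Suppose ties favor coordinate subspaces and the feedback is always $p=0$, $\rho=1$. Every coordinate subspace not yet played has optimistic loss zero. FTL then loses $\binom dm-1$ on a sequence with $L_N^*=0$. We replace the leader by the following notion.

**Definition 4.** *An $m'$-dimensional subspace $P$ is a $c$-center of a distribution $\mu$ on $\mathcal G$ if*
$$\rho^2\le c\,\mathbb E_{U\sim\mu}\,\ell_{P,p,\rho}(U)\qquad\text{for all }p\in P,\ \rho\ge0.$$

**High-level overview.** The learner keeps a distribution over benchmarks and plays a center of it. Whenever the learner loses, the observation certifies a proportional loss for the distribution. We update the distribution by exponential weights on a tree, following the chaining idea of Cesa-Bianchi et al. (2017). The tree makes the additive term independent of $N$.

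View $\mathcal G$ as a subset of $[-1,1]^{d\times d}$. The root of the tree is $\mathcal G$. For $j\ge1$, intersect $\mathcal G$ with the half-open grid cubes of side $4^{-j}/d$. The pieces of positive uniform measure are the nodes of depth $j$, and edges are given by inclusion. The leaves have depth $J\ge1$, where $4^J\ge N$. Put $\eta_j=2^{j-1}$.

**Algorithm 1** Follow-The-Center. In each round $n$:

1. For each leaf $v$, let $\Phi(v)$ be the uniform average over $v$ of the optimistic loss accumulated so far.
2. For each inner node $v$ of depth $j$, set $\Phi(v)=-\eta_j^{-1}\log\big(\operatorname{avg}_w e^{-\eta_j\Phi(w)}\big)$, averaging over its children $w$.
3. Define $\mu_n$ by descending from the root. From depth $j$, move to a child $w$ with probability proportional to $e^{-\eta_j\Phi(w)}$. Finish with a uniform point of the leaf.
4. Play a $c$-center $P_n$ of $\mu_n$ and record the resulting optimistic loss.

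### 4.2 Upper bound

**Lemma 5.** *If every absolutely continuous distribution on $\mathcal G$ has a $c$-center, then Algorithm 1 satisfies*
$$L_{N,Alg}\le2c\,\big(L_N^*+1+4d^2\log(8d+1)\big).$$

**Proposition 6.** *Every absolutely continuous distribution on $\mathcal G$ has*

*(a) a $c_md$-center of dimension $m$, where $c_m$ depends only on $m$;*

*(b) an $O(d/m')$-center of dimension $m'$, with an absolute constant, whenever $6m\le m'<d$.*

Together with Theorem 2, these give the following.

**Theorem 7.** *Under compressed feedback, the optimal ratio for $m'=m$ lies between $1+m(d-m)/2$ and $C_md$, where $C_m$ depends only on $m$. In particular, it is $\Theta(d)$ for every fixed $m$. For $6m\le m'<d$, the optimal ratio is $\Theta(d/m')$ with absolute constants.*

The proofs are in Appendix C. The main difficulty is Proposition 6(a), where the learner has no spare dimension to use for measurement. We draw a subspace from $\mu$ and tilt it at random, in each direction by an amount matched to the spread of $\mu$. After the tilt, an observation can fit many benchmarks only if the residuals they require lie near a space of dimension at most $m$. An exterior algebra argument then rules out this remaining case.

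## 5 DISCUSSION AND FUTURE WORK

At fixed rank, the $O(d)$ ratio of Anonymous (n.d.) can be achieved from compressed observations alone, and in that model it cannot be improved. The $K$-competitive guarantee for general subset sizes has no such extension.

Three questions remain open.

- Our proof gives a constant $C_m$ that is at least exponential in $m$. We do not know whether the optimal ratio at $m'=m$ is $\Theta(m(d-m))$ uniformly in $m$.
- Algorithm 1 is not efficient, and we do not know whether an efficient learner can match it.
- We have not settled residual feedback for $m\le d/2$.

## REFERENCES

Anonymous. Competitive ratio and its application in sequential representation learning for multi-task linear bandits. Manuscript under review, n.d.

M. Blanchard, D. Ostrovskii, and A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.

T. Blumensath and M. Davies. Sampling theorems for signals from the union of finite-dimensional linear subspaces. *IEEE Transactions on Information Theory*, 2009.

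B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1965.

N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

J. Demmel. The probability that a numerical analysis problem is difficult. *Mathematics of Computation*, 1988.

T. Duong, Z. Wang, and C. Zhang. Beyond task diversity: provable representation transfer for sequential multitask linear bandits. *NeurIPS*, 2024.

T. Duong, Z. Wang, and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

A. Gonen, D. Rosenbaum, Y. Eldar, and S. Shalev-Shwartz. Subspace learning with partial information. *JMLR*, 2016.

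N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

A. T. James. Normal multivariate analysis and the orthogonal group. *Annals of Mathematical Statistics*, 1954.

W. Kotłowski and G. Neu. Bandit principal component analysis. *COLT*, 2019.

A. Krishnamurthy, M. Azizyan, and A. Singh. Subspace learning from extremely compressed measurements. arXiv:1404.0751, 2014.

L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, 1977.

J. Nie, W. Kotłowski, and M. Warmuth. Online PCA with optimal regret. *JMLR*, 2016.

M. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.

R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*, 1993.

J. Yang, Q. Lei, J. Lee, and S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.

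## A ONLINE SUBSET SELECTION

*Proof of Theorem 1.* In every round, report a total loss of $1$ and a loss of $0$ for all unchosen experts. This determines the learner's choices $A_1,\dots,A_N$. Some $s$-set $S$ occurs among them at most $N/\binom Ks$ times.

If $A_n\ne S$, place the unit loss on an expert in $A_n\setminus S$. Otherwise place it anywhere in $A_n$. This sequence produces the reported feedback, and it has $L_{N,Alg}=N$ and $L_N^*\le N/\binom Ks$.

For the upper bound, give each $s$-set a counter holding the loss paid in the rounds when it was played. Always play a set with the smallest counter. The counter of the best set never exceeds $L_N^*$, so no counter exceeds $L_N^*+s$. Hence $L_{N,Alg}\le\binom Ks(L_N^*+s)$. □

## B ONLINE SUBSPACE SELECTION

*Proof of Theorem 2.* Report the projection $0$ and the loss $1$ in every round. This determines $P_1,\dots,P_N$. Given $U\in\mathcal G$, let $x_n$ be a unit vector of $P_n^\perp$ closest to $U$. This sequence produces the reported feedback, and
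$$L_{N,Alg}=N,\qquad L_N^*\le\sum_n\ell_{P_n,0,1}(U).$$
By averaging over $U$, it suffices to bound $\mathbb E\,\ell_{P,0,1}(U)$ for fixed $P$ and uniform $U$.

Suppose $m'=m$. Then $\ell_{P,0,1}(U)$ is the squared cosine of the largest principal angle between $P^\perp$ and $U^\perp$. This is also the largest principal angle between $P$ and $U$. Use whichever pair has dimension $r=\min(m,k)$. Its squared cosines $\lambda_1,\dots,\lambda_r$ have joint density on $[0,1]^r$ proportional to
$$\prod_i\lambda_i^{-1/2}(1-\lambda_i)^{(d-2r-1)/2}\prod_{i<j}|\lambda_i-\lambda_j|$$
(James, 1954).

In the integral over $[t,1]^r$, make the standard substitution $\lambda_i=t+(1-t)z_i$. Since $\lambda_i\ge z_i$, we have $\lambda_i^{-1/2}\le z_i^{-1/2}$. The Jacobian and the other factors contribute $1-t$ to the power
$$r+\frac{r(d-2r-1)}2+\frac{r(r-1)}2=\frac{mk}2.$$
Therefore $\Pr(\min_i\lambda_i>t)\le(1-t)^{mk/2}$. Integrating over $t$ gives $\mathbb E\,\ell_{P,0,1}(U)\le(1+mk/2)^{-1}$.

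For general $m'$, let $u$ be a uniform unit vector of $U$ and put $q=P^\perp u/\|P^\perp u\|$. Then
$$\ell_{P,0,1}(U)\le1-\langle q,u\rangle^2=\|Pu\|^2,$$
and the right side has mean $m'/d$. □

*Proof of Theorem 3.* Fix $P\in\mathcal G$ and a unit vector $v\in P^\perp$. Since $m>k$, the space $U\cap P$ is nonzero for every $U\in\mathcal G$. For uniform $U$, the map $P^\perp$ sends $U$ onto $P^\perp$ almost surely. Hence
$$T=\min\{\|y\|:y\in U,\ P^\perp y=v\}$$
is almost surely finite. Its law does not depend on $(P,v)$. Given $\eta>0$, choose $\rho\in(0,1)$ with $\Pr(T>1/\rho)\le\eta$.

In round $n$, report the norm $1$ and the residual $\rho v_n$, where $v_n\in P_n^\perp$ is a unit vector determined by $P_n$. The learner loses $\rho^2N$ in total. Given $U$, we realize this feedback as follows. Take a unit vector $w\in U\cap P_n$.

- If $T\le1/\rho$, let $y$ attain $T$. Add a multiple of $w$ to $\rho y$ to obtain a unit vector $x_n$. It lies in $U$ and has the reported residual.
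- Otherwise put $x_n=\rho v_n+\sqrt{1-\rho^2}\,w$. The loss of $U$ is then at most $\rho^2$.

Averaging over $U$ gives a sequence with $L_N^*\le\eta\rho^2N$. The ratio is thus at least $1/\eta$ for every $\eta>0$. □

## C THE LEARNER FOR COMPRESSED FEEDBACK

### C.1 From centers to a competitive ratio

*Proof of Lemma 5.* Let $\ell_n$ be the optimistic loss in round $n$. It is a minimum of functions $U\mapsto x^\top(I-U)x$ with $\|x\|\le1$. So it takes values in $[0,1]$ and is $1$-Lipschitz in the Frobenius norm. It therefore varies by at most $4^{-j}$ on a node of depth $j$.

Let $\Delta(v)$ be the increase of $\Phi(v)$ caused by round $n$. For an inner node of depth $j$,
$$\Delta(v)=-\eta_j^{-1}\log\mathbb E_we^{-\eta_j\Delta(w)},$$
where $w$ is the random child in step 3. By induction, $\Delta(v)$ lies between the infimum and the supremum of $\ell_n$ on $v$.

Let $a\ge0$ be that infimum and put $z=\eta_j(\Delta(w)-a)\in[0,2^{-j-1}]$. Using $-\log\mathbb Ee^{-z}\ge1-\mathbb Ee^{-z}\ge\mathbb E(z-z^2/2)$, we get
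$$\Delta(v)\ge a+(1-2^{-j-2})\,\mathbb E_w(\Delta(w)-a)\ge(1-2^{-j-2})\,\mathbb E_w\Delta(w).$$
Since $\prod_{j\ge0}(1-2^{-j-2})\ge\frac12$ and $P_n$ is a $c$-center,
$$\Delta(\mathrm{root})\ge\tfrac12\mathbb E_{\mu_n}\ell_n\ge\|P_n^\perp x_n\|^2/(2c).$$
All potentials start at zero, so $L_{N,Alg}\le2c\,\Phi(\mathrm{root})$ after the last round.

Each node has at most $(8d+1)^{d^2}$ children, and $\sum_j\eta_j^{-1}\le4$. Hence $\Phi(\mathrm{root})\le\Phi(v)+4d^2\log(8d+1)$ for every leaf $v$.

The finitely many leaves cover $\mathcal G$ up to a null set, so an optimal benchmark $U^*$ lies in the closure of some leaf $v$. Since $\ell_n(U^*)\le\|U^{*\perp}x_n\|^2$, this leaf has $\Phi(v)\le L_N^*+N4^{-J}\le L_N^*+1$. □

### C.2 Three lemmas

The first lemma is a standard leverage score argument (see Cohen et al., 2015).

**Lemma 8.** *If $A_0,\dots,A_t$ are i.i.d. positive semidefinite $m\times m$ matrices, then $A_0\preceq\sum_{l\ge1}A_l$ with probability at least $1-2m/(t+1)$.*

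*Proof.* Let $\Sigma=\sum_{l\ge0}A_l$. If $A_l\not\preceq\Sigma-A_l$, then $\operatorname{tr}(\Sigma^+A_l)>1/2$. These traces sum to at most $m$, so this happens for at most $2m$ indices. Now use exchangeability. □

The second lemma says that a randomly tilted subspace is unlikely to come close to confusing $m+1$ affinely independent vectors. We bound the volume of a tube around the degenerate cases, as in the study of condition numbers (Demmel, 1988).

**Lemma 9.** *For every $m$ and $\eta>0$ there is $\gamma>0$ with the following property in every dimension $d$. Fix $U_0,\dots,U_m\in\mathcal G$, a matrix $O\in\mathbb R^{d\times m}$, and an invertible $T\in\mathbb R^{m\times m}$. Call $H\in\mathbb R^{d\times m}$ exceptional if there are affinely independent vectors $y_j\in U_j$ of equal length with*
$$(O+HT)^\top y_0=\dots=(O+HT)^\top y_m.$$
*Then a standard Gaussian matrix is within Frobenius distance $\gamma$ of an exceptional matrix with probability at most $\eta$.*

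*Proof.* Only the projections of the columns of $O$ and $H$ onto $U_0+\dots+U_m$ matter. We may therefore assume $d\le m(m+1)$.

Rescale the $y_j$ to unit length. The possible tuples then form a semialgebraic set of dimension at most $(m+1)(m-1)=m^2-1$. For each tuple, the displayed equations confine $H$ to an affine subspace of codimension $m^2$. This is because $T$ is invertible and the $m$ differences $y_j-y_0$ are linearly independent. The exceptional set is thus semialgebraic of dimension at most $dm-1$.

This set is defined by a formula whose size is bounded in terms of $m$. By the Tarski–Seidenberg theorem, it is described by sign conditions on polynomials whose number and degrees are bounded in terms of $m$. Since it has empty interior, it lies in the zero set of the product of the nonzero polynomials among them.

Wongkew (1993) proves the following. For a nonzero polynomial of degree at most $\Delta$ on $\mathbb R^D$ and $\gamma\le1$, the points of any unit ball within distance $\gamma$ of its zero set have volume at most $C(D,\Delta)\gamma$. Summing this against the Gaussian density over a lattice cover by unit balls bounds our probability by $O_m(\gamma)$. □

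The third lemma is a robust relative of the set-pairs inequality of Bollobás (1965). Its proof adapts the general position and exterior algebra method of Lovász (1977).

**Lemma 10.** *Let $\nu=16^m+1$. There is $\varepsilon\in(0,\frac12)$, depending only on $m$, such that the following holds for all $d>m$, with $r=\min(m,k)$. No family of subspaces $U_i\in\mathcal G$, vectors $p_i\in\mathbb R^d$, and matrices $Q_i\in\mathbb R^{d\times r}$ with orthonormal columns, indexed by $i\in[\nu]$, satisfies both conditions below.*

*(i) For all $i$, $\|U_i^\perp p_i\|\le\varepsilon$ and $\|U_iQ_i\|\le\varepsilon$.*

*(ii) For all $j\ne i$, there is $z_{ij}\in\mathbb R^r$ with $\big|\|z_{ij}\|-1\big|\le\varepsilon$ and $\|U_j^\perp(p_i+Q_iz_{ij})\|\le2\varepsilon$.*

*Proof.* Suppose such a family exists. Let $R$ be a uniform subspace of dimension $m+r$. Almost surely $R\cap U_j^\perp$ has dimension $r$, and by rotation invariance it is uniform in $U_j^\perp$. Let the rows of $F_j\in\mathbb R^{r\times d}$ be an orthonormal basis of it, multiplied by $\sqrt k$. Then for every fixed $v$,
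$$\mathbb E\|F_jv\|^2=r\|U_j^\perp v\|^2.\tag{1}$$
Define
$$M_{ij}=F_jQ_i,\qquad y_{ij}=F_jp_i,\qquad A_{ij}=\det(M_{ij})^2-\|\operatorname{adj}(M_{ij})y_{ij}\|^2.$$

*The matrix $A$ has rank less than $\nu$.* By Cramer's rule, $\det M_{ij}$ and the entries of $\operatorname{adj}(M_{ij})y_{ij}$ all have the form $\det(F_jY)$, with $Y$ independent of $j$. Such a determinant is a linear function of the wedge product of the rows of $F_j$. That product lies in $\Lambda^rR$, which has dimension $\binom{m+r}r\le4^m$. So $A_{ij}$ is a quadratic form depending on $i$, evaluated at a point of $\Lambda^rR$ depending on $j$. Hence $\operatorname{rank}A\le16^m$.

*The matrix $A$ is invertible with positive probability.* By (i), we can write $U_i^\perp Q_i=Q'D$, where $Q'$ has orthonormal columns in $U_i^\perp$ and all singular values of $D$ are at least $1/2$. Then $M_{ii}=F_iQ'D$.

Let $\Gamma$ be a $k\times r$ standard Gaussian matrix with top $r\times r$ block $\Gamma_0$. Then $\det(F_iQ')^2$ has the law of $\det(\Gamma_0)^2/\det(\Gamma^\top\Gamma/k)$. The numerator is almost surely positive, and its law depends only on $r$. The denominator has mean at most $1$, by Hadamard's inequality. So for some $\beta>0$ depending only on $m$, with probability at least $3/4$ we have $\det(M_{ii})^2\ge\beta$ for all $i$.

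By (1) and Markov's inequality, there is $\Lambda$ depending only on $m$ such that, with probability at least $3/4$,
$$\|M_{ij}\|\le\Lambda\ \text{ for all }i,j,\qquad\|y_{ii}\|\le\Lambda\varepsilon\ \text{ for all }i,\qquad\|y_{ij}+M_{ij}z_{ij}\|\le\Lambda\varepsilon\ \text{ for all }i\ne j.$$

When both events hold, $A_{ii}\ge\beta-O_m(\varepsilon^2)$. For $i\ne j$,
$$\operatorname{adj}(M_{ij})y_{ij}=-\det(M_{ij})z_{ij}+O_m(\varepsilon),$$
so $A_{ij}=O_m(\varepsilon)$. For $\varepsilon$ small in terms of $m$, the matrix $A$ is strictly diagonally dominant. It then has rank $\nu$, a contradiction. □

### C.3 Centers without extra dimensions

*Proof of Proposition 6(a).* By homogeneity, Definition 4 only needs to be checked at $\rho=1$. Suppose $\mu$ has no $c_md$-center. Then every $P\in\mathcal G$ contains a vector $p(P)$ with
$$\mathbb E_{U\sim\mu}\,\ell_{P,p(P),1}(U)<\frac1{c_md}.\tag{2}$$
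The expectation is continuous in $(P,p)$. We can therefore choose $p(P)$ measurably, as the projection onto $P$ of the first rational vector that works. We will build a family forbidden by Lemma 10.

**Constants.** We fix the following in order. Each depends only on $m$.

1. Take $\nu$ and $\varepsilon$ from Lemma 10, and put $\sigma=\varepsilon^m/(2\sqrt m)^{m-1}$.
2. Put $t=20m\nu^2$, $\ t'=20m\nu t$, $\ \kappa=\varepsilon/(4\sqrt{tt'})$, and $\delta=\kappa/\sqrt{10m}$.
3. Take $\gamma$ from Lemma 9 with $\eta=1/(10\nu^{m+2})$.
4. Put $\alpha=\min\{\varepsilon,\ \sigma/(12\sqrt m),\ \gamma\delta\sigma/(16\sqrt m)\}$ and $c_m=10\nu(\nu+t')/\alpha^2$.

Write $\zeta=\alpha/\sqrt d$.

**The random construction.** Draw $U_1,\dots,U_\nu$, $V_1,\dots,V_t$ and $W_1,\dots,W_{t'}$ independently from $\mu$. Draw an independent standard Gaussian matrix $G\in\mathbb R^{d\times m}$. Let the columns of $O_i$ be an orthonormal basis of $U_i$, and set
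$$S_i=\sum_{l\le t}O_i^\top V_l^\perp O_i,\qquad B_i=O_i+\frac\delta{\sqrt d}\,GS_i^{1/2}.$$

Since $\mu$ is absolutely continuous and $t\ge m$, we have $U_i\cap V_1\cap\dots\cap V_t=\{0\}$ almost surely. So almost surely $S_i$ is invertible and $B_i$ has rank $m$. Let $P_i$ be the column space of $B_i$ and put $p_i=p(P_i)$.

Each of the following five events, required for all $i$, fails with probability at most $1/10$.

- **(E1)** $O_i^\top U_j^\perp O_i\preceq S_i$ for all $j\ne i$. This follows from Lemma 8, conditionally on $U_i$.
- **(E2)** $S_i\preceq t\sum_{l\le t'}O_i^\top W_l^\perp O_i$. Apply Lemma 8 to each summand of $S_i$.
- **(E3)** $\delta\|G\|/\sqrt d\le\kappa$. This follows from $\mathbb E\|G\|_F^2=md$.
- **(E4)** For every choice of $m+1$ subspaces $U_j$ with $j\ne i$, no exceptional matrix is within distance $\gamma$ of $G$. This is Lemma 9 with $O=O_i$ and $T=\delta S_i^{1/2}/\sqrt d$, conditionally on all the subspaces.
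- **(E5)** $\ell_{P_i,p_i,1}(U)\le\zeta^2$ whenever $U$ is some $W_l$ or some $U_j$ with $j\ne i$. These subspaces are independent of $P_i$, so this follows from (2) and Markov's inequality.

Fix an outcome in which all five hold. Fix $i$ and drop it from $O_i,S_i,B_i,P_i,p_i$.

**Step 1: the tilt is small.** Write $p=Bz$ and $h=\|S^{1/2}z\|$. By (E3), $\|p-Oz\|\le\kappa h$. By (E5), $\|W_l^\perp p\|\le1+\zeta\le2$ for all $l$. Then (E2) gives
$$h\le\sqrt{tt'}\,(2+\kappa h).$$
Since $\kappa\sqrt{tt'}\le1/2$, we get $h\le4\sqrt{tt'}$. Hence $\|U_i^\perp p\|\le\kappa h\le\varepsilon$.

Next, a unit vector $q\in P^\perp$ has $B^\top q=0$. Since $\|S\|\le t$, this gives $\|U_iq\|=\|O^\top q\|\le\kappa\sqrt t\le\varepsilon$. So condition (i) of Lemma 10 holds for any $Q_i$ with orthonormal columns in $P^\perp$.

**Step 2: the residuals are nearly low-dimensional.** By (E5), for each $j\ne i$ there is a unit vector $q_j\in P^\perp$ with $\|U_j^\perp(p+q_j)\|\le\zeta$. We claim that all the $q_j$ lie within $\varepsilon$ of the affine hull of at most $m$ of them.

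Suppose not. Then greedy selection gives $m+1$ of them, each farther than $\varepsilon$ from the affine hull of its predecessors. For this step, relabel their indices as $0,\dots,m$. The matrix with columns $q_j-q_0$ has norm at most $2\sqrt m$, and the product of its singular values exceeds $\varepsilon^m$. Its least singular value is therefore at least $\sigma$.

We first move each $p+q_j$ into $U_j$ while keeping the lengths equal. The function
$$\xi\mapsto\xi^2-\|U_j^\perp(p+\xi q_j)\|^2$$
is at most $1$ at $\xi=1$. At $\xi=1+\zeta$ it is at least $(1+\zeta)^2-4\zeta^2\ge1$. Choose $\xi_j\in[1,1+\zeta]$ at which it equals $1$, and put
$$y_j=U_j(p+\xi_jq_j),\qquad u_j=U_j^\perp(p+\xi_jq_j).$$
Then
$$\|y_j\|^2=\|p\|^2+1,\qquad\|u_j\|\le2\zeta,\qquad\|y_j-p-q_j\|\le3\zeta.$$
Let $Y$ be the $d\times m$ matrix with columns $y_j-y_0$. Its least singular value is at least $\sigma-6\zeta\sqrt m\ge\sigma/2$. In particular, the $y_j$ are affinely independent.

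We next change $G$ slightly so that the $y_j$ become indistinguishable. Since $B^\top q_j=0$, we have $B^\top y_j=B^\top p-B^\top u_j$. By (E1), $\|S^{-1/2}O^\top U_j^\perp\|\le1$. Together with (E3), this gives
$$\|S^{-1/2}B^\top u_j\|\le(1+\kappa)\|u_j\|\le4\zeta,\qquad\text{and so}\qquad\|Y^\top BS^{-1/2}\|_F\le8\zeta\sqrt m.$$
Define
$$H=G-\frac{\sqrt d}\delta\,Y(Y^\top Y)^{-1}Y^\top BS^{-1/2}.$$
Then $Y^\top\big(O+\delta HS^{1/2}/\sqrt d\big)=0$, so $H$ is exceptional. But
$$\|H-G\|_F\le\frac{\sqrt d}\delta\cdot\frac2\sigma\cdot8\zeta\sqrt m=\frac{16\alpha\sqrt m}{\delta\sigma}\le\gamma.$$
This contradicts (E4) and proves the claim.

**Step 3: conclusion.** The at most $m$ vectors given by the claim lie in some $r$-dimensional subspace of $P^\perp$, where $r=\min(m,k)$. Let $Q_i$ be an orthonormal basis of that subspace, and put $z_{ij}=Q_i^\top q_j$. Then $\|Q_iz_{ij}-q_j\|\le\varepsilon$. Since $\zeta\le\varepsilon$, condition (ii) follows. As $i$ was arbitrary, the family $(U_i,p_i,Q_i)$ contradicts Lemma 10. □

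### C.4 Centers with extra dimensions

*Proof of Proposition 6(b).* Let $\bar U=\mathbb E_\mu U$. Let $P_1$ be the span of its eigenvectors with eigenvalue above $1/2$. Since $0\preceq\bar U\preceq I$ and $\operatorname{tr}\bar U=m$, we have $\dim P_1\le2m$ and
$$\|P_1^\perp x\|^2\le2\,\mathbb E_\mu\|U^\perp x\|^2\qquad\text{for all }x.\tag{3}$$

We use the other $g=m'-2m\ge4m$ dimensions for random measurements, as in compressed sensing for unions of subspaces (Blumensath & Davies, 2009). Let $R$ be a uniform $g$-dimensional subspace.

Let $\Gamma$ be a $d\times2m$ standard Gaussian matrix, and let $\Gamma_0$ consist of its first $g$ rows. On any fixed $2m$-dimensional subspace, the minimum of $\|Ry\|/\|y\|$ has the law of $\min_z\|\Gamma_0z\|/\|\Gamma z\|$. The latter is at least $1/(\|\Gamma_0^+\|\,\|\Gamma\|)$. By Propositions 10.1 and 10.2 of Halko et al. (2011),
$$\mathbb E\|\Gamma\|\le\sqrt d+\sqrt{2m}\le2\sqrt d,\qquad\mathbb E\|\Gamma_0^+\|\le\frac{e\sqrt g}{g-2m}\le\frac6{\sqrt g}.$$

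By Markov's inequality and averaging, there are an absolute constant $c_0>0$ and a fixed $R$ with the following property. For independent $U,V\sim\mu$, with probability at least $31/32$,
$$\|Ry\|\ge c_0\sqrt{m'/d}\,\|y\|\qquad\text{for all }y\text{ in the span of }U\text{ and }V.\tag{4}$$
Let $P$ be any $m'$-dimensional subspace containing $P_1$ and $R$.

Fix $p\in P$ and $\rho\ge0$, and write $\ell=\ell_{P,p,\rho}$. Let $x_U=p+q_U$ attain $\ell(U)$. We always have $\|x_U-x_V\|\le2\rho$ and $Rx_U=Rx_V$. When (4) holds, applying it to $y=Ux_U-Vx_V$ gives
$$\|x_U-x_V\|\le\Big(1+c_0^{-1}\sqrt{d/m'}\Big)\Big(\sqrt{\ell(U)}+\sqrt{\ell(V)}\Big).$$
Now apply (3) to $x_U$, using $\rho=\|P^\perp x_U\|\le\|P_1^\perp x_U\|$, and average over $U$:
$$\rho^2\le2\,\mathbb E\|V^\perp x_U\|^2\le4\,\mathbb E\|x_U-x_V\|^2+4\,\mathbb E\,\ell(V)\le\frac{\rho^2}2+O\Big(\frac d{m'}\Big)\,\mathbb E\,\ell(U).$$
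The term $\rho^2/2$ accounts for the pairs for which (4) fails. Rearranging shows that $P$ is an $O(d/m')$-center. □
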